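# How short can the regret proof for online gradient descent with biased and noisy gradients be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Al-Tawaha and Jin bound the dynamic regret of inexact online multiple gradient descent in terms of the gradient errors and either the path length or the squared path length of the minimizers. We derive both bounds from one three-line estimate and one summation. Beyond the hypotheses and elementary inequalities, the proof uses only first-order optimality on a convex set. It needs no Hessian, co-coercivity inequality or contraction theorem, and it holds for every realization of the errors. The original statements require corrections: the rate must depend on the step size, and the square root of the cumulative error cannot bound the regret in general. We give counterexamples and prove the corrected statements with a sharper dependence on each round's error. The one-step bias and variance formulas of the same paper follow from a single moment identity.**

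## I. Introduction

Tracking, estimation and resource allocation all require decisions while the objective keeps changing. The gradients behind these decisions are often measured or sampled, so they carry both systematic and random errors.

The usual model is a repeated game. In round $t$ the learner picks $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$, pays $f_t(x_t)$, and receives inexact gradients of $f_t$. If $x_t^*$ minimizes $f_t$ on $\mathcal X$, the dynamic regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

Al-Tawaha and Jin [1] study how much error gradient descent tolerates in this game. Their main regret result consists of their Lemma 4.1 and Corollaries 4.1 and 4.2. We ask how little is needed to prove it, and we keep their numbering for these three statements. The contributions are as follows.

- We give a short, self-contained proof (Appendices C and D). Each inexact step leaves the squared distance to the minimizer below an average of its previous value and a squared error radius. Both regret bounds follow from this fact.
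- We identify the necessary corrections. At step size $1/L$, with the errors correctly indexed and the stated denominator positive, we recover Lemma 4.1 and Corollary 4.2 of [1] with the same or better constants. Corollary 4.1 of [1] is false as printed, and we prove a replacement.
- We obtain the one-step results of [1] from the mean and covariance of the update.

## II. Related Work

Dynamic regret is commonly bounded through the path length $\mathcal P_T^*=\sum_{t<T}s_t$ of [2] or the squared path length $\mathcal S_T^*=\sum_{t<T}s_t^2$ of [4], where $s_t=\|x_{t+1}^*-x_t^*\|$. Smooth, strongly convex losses are treated with exact gradients in [3], [4], and with inexact gradients in [1], [5]–[8]. The closest proofs take three routes.

The first, used in [1] following [3], bounds an inner product from below and substitutes it into the expanded update. It occupies displays (13)–(27) of [1].

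The second treats the gradient step as a contraction. This is short once the contraction factor is available, but obtaining that factor is the substantial step. The elementary estimate in [5] requires a step size $\eta<2\mu/L^2$, where $\mu$ and $L$ are the strong convexity and smoothness constants. This excludes $\eta=1/L$ when $L\ge2\mu$. The sharp factor is obtained from the Hessian in [6] and from a co-coercivity inequality in [7]. The hypotheses of [1] provide no Hessian in this part of the analysis and hold only on $\mathcal X$. Such functions need not extend to $\mathbb R^d$ with the same constants [9], and co-coercivity on a subset needs its own proof [10].

The third route, which we take, uses the classical three-point inequality for projected gradient steps [11, Ch. 10]. Zhang et al. [4] combine it with quadratic growth for exact gradients, and then sum separately for the two path lengths. Cutler et al. [8, Lemma 2] give a version with gradient error $e$. Their term $\eta^2\|e\|^2/(1-L\eta)$ diverges at $\eta=1/L$.

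With zero error, our one-step estimate is the classical one, and our passage from distances to regret is that of [4]. The simplification concerns the inexact problem. We leave the error paired with the distance from the *new* point to the minimizer, where one scalar inequality absorbs it. The result is a convex combination, so the inner loop needs no geometric series. One summation then covers both path lengths.

## III. The Effect of Bias and Noise on One Update

Fix $x_t$ and suppose that $f_{t+1}$ is twice differentiable there. Write
$$g=\nabla f_t(x_t),\qquad g'=\nabla f_{t+1}(x_t),\qquad H=\nabla^2f_{t+1}(x_t).$$
The error model of [1], which builds on [12], [13], is
$$x_{t+1}=x_t+\eta\big(-g+bv+\sigma\sqrt\nu\,\xi\big).\tag{1}$$
Here $b,\sigma\ge0$, the fixed vector $v$ has norm $\sqrt d$, and $\xi$ is a random unit vector with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I/d$. In [1], $v$, $\xi$ and the scale $\nu>0$ are written $\vec\beta$, $\hat d$ and $h(d)$.

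Let $\Delta f$ be the value of $f_t(x_t)+f_{t+1}(x_{t+1})$ minus its value when $b=\sigma=0$.

**Lemma 3.1:** As $\eta\to0$,
$$\mathbb E\,\Delta f=\eta b\langle g'-\eta Hg,v\rangle+\frac{\eta^2b^2}{2}\langle v,Hv\rangle+\frac{\eta^2\sigma^2\nu}{2d}\operatorname{Tr}H+o(\eta^2).$$
The remainder vanishes if $f_{t+1}$ is quadratic.

This is Lemma 3.1 of [1] with the remainder displayed. No term of the expansion contains both $b$ and $\sigma$. Setting $b=0$ or $\sigma=0$ gives Lemma 3.2 (in expectation) or Lemma 3.3 of [1].

The tolerance thresholds of [1] concern the Taylor polynomials $m_1$ and $m_2$ of $f_{t+1}$ at $x_t$, of orders one and two. Put $f_t^*=f_t(x_t^*)$ and
$$J_k=\big(\mathbb E\,m_k(x_{t+1})-f_{t+1}^*\big)-\big(f_t(x_t)-f_t^*\big),$$
$$A=\big(f_t(x_t)-f_t^*\big)-\big(f_{t+1}(x_t)-f_{t+1}^*\big)+\eta\langle g',g\rangle.$$
Thus $J_k$ is the expected increase of the instantaneous regret in the model of order $k$.

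**Lemma 3.2:** Let $C>0$.

(i) Suppose that $b=0$, $\nu=1$, and the least eigenvalue $\lambda$ of $H$ is positive. Then $J_2\ge C$ whenever
$$\sigma^2\ge\frac{2(C+A)}{\lambda\eta^2}-\frac{\langle g,Hg\rangle}{\lambda}.$$

(ii) Suppose that $\sigma=0$ and $g'\ne0$. Then $J_1\ge C$ implies
$$b\ge\frac{C+A}{\eta\sqrt d\,\|g'\|}.$$
The converse holds if $v$ is a positive multiple of $g'$.

These are Lemmas 3.4 and 3.5 of [1], with two corrections. In (i), the factor 2 multiplies both optimality gaps. In (ii), the converse needs a condition on $v$, because $J_1$ does not depend on $b$ when $v\perp g'$.

## IV. Case Study: Regret of Inexact Online Multiple Gradient Descent

The algorithm of [1] takes $K$ relaxed projected gradient steps per round. Below, $P_{\mathcal X}$ is the Euclidean projection and $e_t^j$ is the gradient error.

**Algorithm 1 (IOMGD).** Choose $x_1\in\mathcal X$, an integer $K\ge1$, $0<h\le1$ and $0<\eta\le1/L$. In each round $t$:

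1. Play $x_t$ and set $z_t^1=x_t$.
2. For $j=1,\dots,K$, compute
$$\hat z_t^j=P_{\mathcal X}\big(z_t^j-\eta(\nabla f_t(z_t^j)+e_t^j)\big),\qquad z_t^{j+1}=(1-h)z_t^j+h\hat z_t^j.$$
3. Set $x_{t+1}=z_t^{K+1}$.

The set $\mathcal X$ is closed and convex, with diameter at most $D>0$. For constants $0<\mu\le L$ and all $x,y\in\mathcal X$, the losses satisfy $\|\nabla f_t(x)\|\le G$ and
$$\frac\mu2\|y-x\|^2\le f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{2}$$
The errors are arbitrary subject to $\|e_t^j\|\le\delta_t$. For the errors in (1), one may take $\delta_t=b_t\sqrt d+\sigma_t\sqrt\nu$. The statements in [1] use $\nu=1$. Define
$$\beta=1-h\eta\mu,\qquad \epsilon_t=2D\delta_t,\qquad \mathcal E_T=\frac1\mu\sum_{t<T}\epsilon_t,$$
$$r_t=\|x_t-x_t^*\|,\qquad \rho_t=\min\Big\{\frac{\delta_t}{\mu},\sqrt{\frac{\epsilon_t}{\mu}}\Big\}.$$
All bounds below hold for every realization of the errors, and hence also in expectation.

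**Lemma 4.1:** The iterates satisfy
$$\|z_t^{j+1}-x_t^*\|^2\le\beta\|z_t^j-x_t^*\|^2+(1-\beta)\rho_t^2,\tag{3}$$
$$\|x_{t+1}-x_t^*\|^2\le\beta^Kr_t^2+\rho_t^2.\tag{4}$$
Moreover, for $p\in\{1,2\}$ and $c_p=p\beta^{pK/2}$,
$$(1-c_p)\sum_{t=1}^Tr_t^p\le r_1^p-c_pr_T^p+p\sum_{t<T}(\rho_t^p+s_t^p).\tag{5}$$

To recover Lemma 4.1 of [1], take $\eta=1/L$ and use $\rho_t^2\le\epsilon_t/\mu$. Then $\beta=1-h\mu/L$, and the error terms in (3) and (4) are at most $h\epsilon_t/L$ and $\epsilon_t/\mu$. If $2\beta^K<1$, the case $p=2$ of (5) gives
$$\sum_{t=1}^Tr_t^2\le\frac{r_1^2+2\mathcal E_T+2\mathcal S_T^*}{1-2\beta^K}.\tag{6}$$

**Corollary 4.1 (path length):**
$$\mathrm{Reg}_T\le\frac{G}{1-\beta^{K/2}}\Big(r_1-\beta^{K/2}r_T+\mathcal P_T^*+\sum_{t<T}\rho_t\Big).$$

In [1] the last term is $\sqrt{\mathcal E_T}$, which Section V shows to be false in general. That form does follow when $\mathcal E_T\le4D^2$, because then $\sum_{t<T}\rho_t\le\mathcal E_T/(2D)\le\sqrt{\mathcal E_T}$.

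**Corollary 4.2 (squared path length):** If $2\beta^K<1$, then for every $\theta>0$,
$$\mathrm{Reg}_T\le\frac1{2\theta}\sum_{t=1}^T\|\nabla f_t(x_t^*)\|^2+\frac{\theta+L}{2(1-2\beta^K)}\Big(r_1^2+2\mathcal S_T^*+2\sum_{t<T}\rho_t^2\Big).$$

The term $2\sum_{t<T}\rho_t^2$ is at most $2\mathcal E_T$, where [1] has $4\mathcal E_T$. It is also at most $2\mu^{-2}\sum_{t<T}\delta_t^2$, which is quadratic in the errors and independent of $D$.

**Remark 4.1:** The same proof has two extensions.

(i) For every $K\ge1$, inequality (6) and Corollary 4.2 hold with $(1-\beta^{K/2})^2$ in place of $1-2\beta^K$. The condition $2\beta^K<1$ is then unnecessary.

(ii) If $1/(2L-\mu)\le\eta\le1/L$, the lemma and both corollaries also hold with the original rate $\beta=1-h\mu/L$ and with $\rho_t^2=\epsilon_t/\mu$.

## V. Examples

The following examples show why the statements of [1] need correction. In each, $\mathcal X=[-1,1]$ and $f_t(x)=\mu x^2/2$. Hence $D=2$, $x_t^*=0$, and both path lengths vanish.

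**The rate must depend on the step size.** In [1], the rate $1-h\mu/L$ is asserted for all $\eta\le1/L$. With exact gradients and $x_1=1$, the first inner step gives $z_1^2=1-h\eta\mu$. For every $\eta\le1/(2L)$,
$$(1-h\eta\mu)^2\ge\Big(1-\frac{h\mu}{2L}\Big)^2>1-\frac{h\mu}{L}.$$

**The square root of the cumulative error is too small.** Take $\mu=L=G=h=\eta=K=1$, $x_1=0$, and the constant bias $e_t^1=-1$ with $\delta_t=1$. Then $\beta=0$ and $x_t=1$ for all $t\ge2$, so $\mathrm{Reg}_T=(T-1)/2$. Corollary 4.1 of [1] gives the bound $2\sqrt{T-1}$, which fails for $T\ge18$.

Our Corollary 4.1 gives $T-1$, which is within a factor of two of the regret. In this example (3), (4) and the case $p=1$ of (5) are equalities.

**The index range and the denominator matter.** In [1], the sum defining $\mathcal E_T$ runs over $2\le t\le T$. Modify the previous example by taking $T=2$ and an exact gradient in round 2. That sum is then zero although $r_2=1$, so the sum must include round 1. The two index ranges give the same value for constant error levels. Finally, the right side of (6) is negative if $2\beta^K>1$ and $r_1>0$.

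## VI. Conclusion

The corrected regret bounds for IOMGD follow from the averaging inequality (3). Bias and noise enter only through the radius $\rho_t$, and the two path lengths correspond to the exponents $p=1,2$ in one summation. The argument evaluates the losses only on the feasible set and makes no distributional assumption on the errors.

## VII. Appendix

### A. Proof of Lemma 3.1

Write (1) as $x_{t+1}=x_t+\eta W$, and put $q=bv-g$. Then $\mathbb EW=q$ and $\mathbb EWW^\top=qq^\top+(\sigma^2\nu/d)I$. Since $\langle W,HW\rangle=\operatorname{Tr}(HWW^\top)$,
$$\mathbb E\,m_2(x_{t+1})=f_{t+1}(x_t)+\eta\langle g',q\rangle+\frac{\eta^2}2\langle q,Hq\rangle+\frac{\eta^2\sigma^2\nu}{2d}\operatorname{Tr}H.\tag{7}$$
Subtract the case $b=\sigma=0$ and use the symmetry of $H$. Because $W$ is bounded, the Taylor remainder is $o(\eta^2)$ uniformly in $\xi$. It is zero for quadratic losses. ∎

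### B. Proof of Lemma 3.2

In case (i), identity (7) and $\operatorname{Tr}H\ge d\lambda$ give
$$J_2\ge-A+\frac{\eta^2}{2}\big(\langle g,Hg\rangle+\lambda\sigma^2\big).$$
In case (ii),
$$J_1=-A+\eta b\langle g',v\rangle\le-A+\eta b\sqrt d\,\|g'\|,$$
with equality when $v$ is a positive multiple of $g'$. Rearranging proves both claims. ∎

### C. Proof of Lemma 4.1

If $u$ minimizes a differentiable function $\phi$ on $\mathcal X$, then
$$\langle\nabla\phi(u),x-u\rangle\ge0\qquad\text{for all }x\in\mathcal X,\tag{8}$$
because the left side is the derivative of $\phi$ at $u$ along the segment to $x$.

**One step.** Fix $t$ and $j$, and omit these indices. Put
$$u=x_t^*,\qquad y=z-\eta(\nabla f(z)+e),\qquad w=P_{\mathcal X}(y),\qquad a=\|w-u\|.$$
Then
$$\begin{aligned}
a^2&\le\|y-u\|^2-\|y-w\|^2\\
&=\|z-u\|^2-\|z-w\|^2+2\eta\langle\nabla f(z)+e,\,u-w\rangle\\
&\le(1-\eta\mu)\|z-u\|^2+2\eta\big(f(u)-f(w)+\delta a\big).
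\end{aligned}\tag{9}$$
The first line is equivalent to $\langle w-y,u-w\rangle\ge0$, which is (8) for the projection. The last line uses $\eta L\le1$, $\|e\|\le\delta$, and the two sides of (2) at the base point $z$:
$$\langle\nabla f(z),u-w\rangle\le f(u)-f(w)-\frac\mu2\|z-u\|^2+\frac L2\|z-w\|^2.$$

By (2) and (8), $f(w)-f(u)\ge\mu a^2/2$. Since $0\le a\le D$,
$$2\big(f(u)-f(w)+\delta a\big)\le2\delta a-\mu a^2\le\min\{\delta^2/\mu,\,2D\delta\}=\mu\rho^2.\tag{10}$$
Thus $a^2\le(1-\eta\mu)\|z-u\|^2+\eta\mu\rho^2$. Convexity of the squared norm now gives (3):
$$\|(1-h)z+hw-u\|^2\le(1-h)\|z-u\|^2+ha^2\le\beta\|z-u\|^2+(1-\beta)\rho^2.$$

**One round.** Put $Q_j=\|z_t^j-x_t^*\|^2-\rho_t^2$. Inequality (3) says that $Q_{j+1}\le\beta Q_j$. Since $\beta\ge0$, we get $Q_{K+1}\le\beta^KQ_1\le\beta^Kr_t^2$, which is (4).

**All rounds.** By (4) and the triangle inequality, $r_{t+1}\le(\beta^Kr_t^2+\rho_t^2)^{1/2}+s_t$. Subadditivity of the square root for $p=1$, and $(x+y)^2\le2x^2+2y^2$ for $p=2$, give
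$$r_{t+1}^p\le c_pr_t^p+p(\rho_t^p+s_t^p).\tag{11}$$
Summing over $1\le t<T$ gives (5). ∎

### D. Proof of Corollaries 4.1 and 4.2

The lower bound in (2), at the base point $x_t$, gives
$$f_t(x_t)-f_t(x_t^*)\le Gr_t.$$
The upper bound in (2), at the base point $x_t^*$, gives
$$f_t(x_t)-f_t(x_t^*)\le\|\nabla f_t(x_t^*)\|r_t+\frac L2r_t^2\le\frac{\|\nabla f_t(x_t^*)\|^2}{2\theta}+\frac{\theta+L}{2}r_t^2.$$
Sum each inequality over $t$ and apply (5), with $p=1$ and $p=2$ respectively. ∎

### E. Proof of Remark 4.1

(i) By (11) with $p=1$, the vector $r=(r_1,\dots,r_T)$ is bounded coordinatewise by
$$\beta^{K/2}(0,r_1,\dots,r_{T-1})+(r_1,\rho_1+s_1,\dots,\rho_{T-1}+s_{T-1}).$$
Taking Euclidean norms, rearranging and squaring gives
$$(1-\beta^{K/2})^2\|r\|^2\le r_1^2+2\sum_{t<T}(\rho_t^2+s_t^2).$$
Use this in place of the case $p=2$ of (5).

(ii) By (9) and the first inequality in (10),
$$(1+\eta\mu)a^2\le(1-\eta\mu)\|z-u\|^2+\eta\epsilon_t.$$
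In the stated range of $\eta$, we have $\frac{1-\eta\mu}{1+\eta\mu}\le1-\frac\mu L$ and $\frac\eta{1+\eta\mu}\le\frac1L$. Hence
$$a^2\le\Big(1-\frac\mu L\Big)\|z-u\|^2+\frac\mu L\cdot\frac{\epsilon_t}\mu.$$
The rest of Appendices C and D applies with $\beta=1-h\mu/L$ and $\rho_t^2=\epsilon_t/\mu$. ∎
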